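# When Hallucinations Cannot Be Traced: Hiding a Trigger Behind Repeated Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2025) explain a hallucination by a *trigger*, a subsequence of the prompt, and search for it in a corpus of randomly masked and refilled prompts. We ask whether this search can succeed when the explanation is right, meaning that one frequent subsequence decides whether the model hallucinates. In general it cannot. For prompts of length $n$, it is NP-hard to distinguish a model with an almost perfect trigger from one in which every subsequence of frequency at least $e^{-n^c}$ has association at most $n^{-c}$. This holds for independent masking at any fixed rational rate, with white-box access. When the trigger is exactly perfect, statistical-query algorithms need complexity $\exp(2^{\Omega(\sqrt{\log n})})$ even to predict the hallucination better than chance. Both constructions depend on repeated tokens. If each token can occupy at most $\tau$ positions and an almost perfect trigger exists, we find a trigger of error $O(\epsilon)$ in time $(n/\epsilon)^{O(\tau)}$.

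## 1. Introduction

A useful explanation of a hallucination should remain valid when the surrounding text changes. Sun et al. (2025) propose subsequences as explanations of this kind. Their algorithm perturbs a prompt at random, records which perturbations still produce the hallucination, and runs a beam search for the subsequence most strongly associated with it.

They justify the heuristic by calling the search NP-hard, on the ground that there are exponentially many candidates. Counting candidates does not settle the matter. When all tokens are distinct, containing a subsequence is a conjunction of positional events, and conjunctions are easy to learn. Hardness of exact optimization would also say little about the case that motivates the method, where one trigger dominates. This leads to our question: *If a single frequent subsequence really causes a hallucination, can it be found?*

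Repeated tokens turn out to be decisive. Consider the prompt

> `Lion King King King Lion Lion Lion King`

and the trigger (`Lion`, `King`). Provided each middle run keeps a token, the trigger survives masking exactly when the first token **or** the last token survives. Repetition thus lets subsequence containment compute with the random mask. We use that computation to hide the trigger.

Our contributions are as follows.

- **Hardness of Naming a Trigger.** Even when an almost perfect trigger exists, it is NP-hard to find an observable subsequence with any noticeable association (Section 2.2). Earlier hardness results for learning subsequences use correlated distributions built by the reduction. Ours uses independent masking.
- **Hardness of Detecting a Trigger.** A perfect trigger can be invisible to every polynomial, and even quasipolynomial, collection of corpus statistics (Section 2.3). Hence the learning algorithms of Angluin et al. (2013) and Chen (2014) have no statistical-query extension to all product distributions.
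- **Tracing with a Guarantee.** Bounded repetition admits a polynomial-time algorithm for triggers of any length (Section 3).

## 2. Foundation of Trigger Tracing

This section takes up three questions: a) (Section 2.1) What counts as a successful trace? b) (Section 2.2) Does full knowledge of the model suffice? c) (Section 2.3) What do corpus statistics reveal? Proofs are in Appendix A.

**Setting.** Fix a prompt $s=s_1\cdots s_n$ in which each token has a list of refill candidates. The perturbed prompt $X$ is drawn as in Algorithm 1 of Sun et al.: independently at each position, the token is replaced with probability $p$ by a uniformly chosen candidate. This distribution is known to the tracer. Refills are *fresh* if no candidate occurs in $s$.

We write $f(X)=1$ if the model's output on $X$ contains the hallucination, and $f(X)=0$ otherwise. Decoding is deterministic, and $f(s)=1$.

### 2.1. Basics of Tracing

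Write $u\sqsubseteq X$ if $u$ is a subsequence of $X$, not necessarily contiguous, and let $g_u(X)=\mathbf 1\{u\sqsubseteq X\}$.

**Definition 2.1 (Frequency, Error and Association).** For $u\sqsubseteq s$,
$$
\operatorname{freq}(u)=\mathbb P(g_u=1),\qquad
\operatorname{err}(u)=\mathbb P(g_u\ne f),\qquad
\Psi(u)=\log\frac{\mathbb P(f=1\mid g_u=1)}{\mathbb P(f=1)}.
$$

**Definition 2.2 (Repetition).** The repetition $\tau$ is the largest number of positions at which any one token of $s$ can appear in $X$.

The quantity $\Psi$ is the association of Sun et al. under the perturbation distribution. The whole prompt always maximizes it, so a meaningful trace must also have non-negligible frequency.

One case is easy. Suppose that $f=g_u$ on all inputs, including those with blanked tokens. Blank the tokens of $s$ one at a time, and retain each change that preserves the hallucination. After $n$ queries, the remaining tokens spell $u$. The next two theorems show that this needs both the exact equality and the chosen queries.

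### 2.2. A Trigger That Cannot Be Named

**Theorem 2.3.** Fix a rational $p\in(0,1)$ and any $\zeta>0$. There is $c>0$ for which the following problem is NP-hard. The input is a prompt with fresh refills and $\tau\le n^\zeta$, together with a Boolean circuit for $f$ satisfying $\mathbb P(f=1)=1/e+o(1)$. The task is to distinguish two cases:

- **(Yes)** Some $u\sqsubseteq s$ has $\operatorname{err}(u)\le e^{-n^c}$. In particular, $\operatorname{freq}(u)=1/e+o(1)$ and $\Psi(u)=1+o(1)$.
- **(No)** Every $u\sqsubseteq s$ with $\operatorname{freq}(u)\ge e^{-n^c}$ has $0\le\Psi(u)\le n^{-c}$.

**Corollary 2.4.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, on every Yes instance, a subsequence with frequency at least $e^{-n^c}$ and association at least $2n^{-c}$.

**Insight.** From a CNF formula we build a short passage and a monotone test on its mask. A satisfying assignment gives a subsequence that imitates the test. If there is no such assignment, every subsequence errs with inverse-polynomial probability.

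The main step is to enlarge this small gap. We show that a subsequence can then bias the test only by also revealing irrelevant information about the passage. Conditioning on $u$ reveals at most $\log(1/\operatorname{freq}(u))$ nats in total. Over many passages, the conditional law of the test results is therefore almost unchanged by slight noise. We combine the tests with a formula whose value that noise destroys.

> **Takeaway.** When an efficient search finds no associated subsequence, the hallucination may still have an almost perfect trigger.

### 2.3. A Trigger That Leaves No Statistical Trace

The beam search of Sun et al. uses its corpus through estimated frequencies. The standard idealization of such access is the statistical query (SQ) model (Kearns, 1998). Put $Y=2f(X)-1$. A query of tolerance $\xi$ specifies a function $\psi(X,Y)\in[-1,1]$ and receives its mean within $\pm\xi$. Queries may be adaptive, and computation is unrestricted.

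**Theorem 2.5.** There is $c>0$ such that, for infinitely many $n$, there are a prompt of length $n$, a perturbation with $p=1/2$ and one refill candidate per token, and a number
$$
\xi\le\exp\big(-2^{c\sqrt{\log n}}\big)
$$
with the following property. Suppose an algorithm makes at most $1/\xi$ queries of tolerance $\xi$ and outputs a predictor $\hat Y(X)\in[-1,1]$. Then there are a trigger $u\sqsubseteq s$ with $|\operatorname{freq}(u)-\frac12|\le\xi$ and a valid oracle for $f=g_u$ under which
$$
|\mathbb E[\hat Y Y]|\le\xi
$$
with probability at least $1-16\xi$.

The predictor need not be a subsequence.

**Insight.** Greedy matching preserves order: a matcher that is ahead never falls behind. This forces the first relevant random position to be correlated with the label, which suggests learning from left to right. We construct an order-preserving program with at most five states per step in which that correlation is exponentially small. All later single-position correlations nearly cancel. Composing the program with itself then suppresses every Fourier coefficient.

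> **Takeaway.** A trigger can determine the hallucination on every input while a quasipolynomial number of corpus statistics remain consistent with coin-flip labels.

## 3. Trace Triggers under Bounded Repetition

**Goal.** Given query access to $f$, we want an actual subsequence of $s$ whose error is comparable to the best possible.

**Representing a partial trigger.** A partial trigger ending in $s_j$ can finish matching only at a position where $s_j$ can appear. Let $O_j$ be this set of positions, so $|O_j|\le\tau$, and let $O_0=\{0\}$. For each $t\in O_j$ we store an approximate probability of finishing at $t$ and one sampled prompt that stands in for this event.

Let $z\circ_tX$ consist of the first $t$ tokens of $z$ and the last $n-t$ tokens of $X$. Let $\operatorname{nx}_j(t,X)$ be the first position after $t$ at which $X$ holds $s_j$, or $\infty$ if there is none. Any value of $f$ spliced at $\infty$ is defined to be $0$.

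**Algorithm 1: Tracing by Splicing**

1. Set $\gamma=\epsilon/(10n^3)$. Draw a pool $Z$ of $\lceil(2/\gamma)\log(200n^2)\rceil$ perturbed prompts.
2. Draw an independent test corpus of size $O(\tau\gamma^{-2}\log(n|Z|))$, with empirical law $\hat{\mathbb P}$.
3. Form vertices $(j,(w_t,z_t)_{t\in O_j})$ with $w_t\in\gamma\mathbb Z\cap[0,1]$ and $z_t\in Z$. The source has $j=0$, $w_0=1$ and an arbitrary $z_0$.
4. For each $j'>j$ and each choice of representatives $(z'_{t'})$, add an edge to the vertex whose weights $w'_{t'}$ are $\sum_t w_t\,\mathbb P(\operatorname{nx}_{j'}(t,X)=t')$, rounded down to $\gamma\mathbb Z$. Its cost is
$$
\sum_t w_t\,\hat{\mathbb P}\big[f(z_t\circ_tX)\ne f(z'_{t'}\circ_{t'}X)\big],\qquad t'=\operatorname{nx}_{j'}(t,X).
$$
5. Join each vertex to a sink at cost $\sum_t w_t\,\hat{\mathbb P}[f(z_t\circ_tX)=0]$.
6. Return the tokens $s_j$ along a cheapest path from the source to the sink.

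**Theorem 3.1.** For every $f$ and $\epsilon\in(0,1/2)$, Algorithm 1 makes $\operatorname{poly}(n/\epsilon)$ queries and runs in time $(n/\epsilon)^{O(\tau)}$. With probability at least $0.99$, its output $\hat u\sqsubseteq s$ satisfies
$$
\operatorname{err}(\hat u)\le\min_{u\sqsubseteq s}\,(4|u|+1)\operatorname{err}(u)+\epsilon.
$$

## 4. Comparison and Analysis

| Best trigger | Access | Outcome |
|---|---|---|
| Exact | Blanking queries | Found with $n$ queries |
| Exact | Corpus statistics | Even weak prediction is superpolynomially hard |
| Error $\le e^{-n^c}$, with $\tau\le n^\zeta$ | Circuit for $f$ | Even weak tracing is NP-hard |
| Error $\le\epsilon/n$, with $\tau$ constant | Spliced queries | Error $O(\epsilon)$ in polynomial time |

**Scope.** The lower bounds concern constructed prompts and models, over vocabularies that grow with $n$. We make no claim about how often they arise in trained models, and we report no experiments. Theorem 2.5 does not cover algorithms that inspect individual samples. Theorem 3.1 is informative only when the best error is small compared with $1/|u|$.

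**Refills matter.** Theorem 2.5 uses refills that also occur in the prompt. With fresh refills, $g_u$ is monotone in the mask. By the Poincaré inequality, a balanced $g_u$ then has correlation $\Omega(1/n)$ with some position, so the theorem could not hold in this form.

## 5. Summary of Related Work

**Learning subsequences.** Finding a subsequence consistent with labeled strings is NP-complete (Jiang and Li, 1993; Miyano et al., 2000). Angluin et al. (2013) prove distribution-free hardness of proper and improper learning, and give an efficient SQ algorithm for uniform strings. Chen (2014) treats i.i.d. strings, Markov strings and a constrained family of product distributions. Attias et al. (2025) prove hardness under the uniform distribution and with queries, but for general regular expressions. Mousawi et al. (2026) study exact query learning of unions of subsequence patterns. To our knowledge, Theorems 2.3 and 2.5 are the first hardness results for learning a single subsequence under a product distribution.

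**Explanations and proper learning.** Wäldchen et al. (2021) prove hardness of finding small sets of relevant coordinates. Feldman et al. (2009) prove hardness of weak agnostic learning of conjunctions under arbitrary distributions. On the positive side, Cedillo Vayson de Pradenne and Cotler (2026) properly learn tensors of bounded rank across every cut. Bounded repetition does not imply bounded rank. If $w$ has distinct tokens, the trigger $w$ in the prompt $ww$ has $\tau=2$ and rank $|w|+1$ across the middle.

**Techniques.** The outer formula in Theorem 2.3 follows O'Donnell (2004), who places tribes on top of a recursive noise-sensitive formula. The edge inequality in Lemma A.2 is a variant of the conductance bound of Ding and Mossel (2014). Our planar programs are monotone branching programs in the sense of Meka and Zuckerman (2013). Dachman-Soled et al. (2015) amplify approximate resilience by composition to obtain agnostic lower bounds. The exponentially accurate cancellation in Lemma A.5 lets us work with noiseless labels instead. The concluding SQ argument is standard (Blum et al., 1994). Representing states by sampled prefixes follows Gopalan et al. (2012).

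## 6. Conclusion

A hallucination can be governed by a single frequent subsequence and still resist efficient tracing. Repeated tokens can hide that subsequence from white-box search and from corpus statistics. Bounding the repetition restores a polynomial-time guarantee. We do not know whether bounded repetition permits an additive approximation scheme for arbitrary models, or whether the SQ bound can be raised to $\exp(n^{\Omega(1)})$.

## A. Theoretical Details

### A.1. Notations

With fresh refills, we identify $X$ with its mask $x\in\{0,1\}^n$, where $x_t=1$ means that token $t$ is kept. The law of $x$ is $\pi$. For any word $v$, the function $g_v(x)$ indicates that $v$ embeds in the kept tokens. It is monotone in $x$.

The word $w^{(k)}$ replaces each letter of $w$ by a *run* of $k$ copies. A run is *erased* if all its tokens are masked. We use two elementary facts.

**Restriction.** Fixing the mask outside an interval turns $g_u$ into some $g_v$ on that interval. To obtain $v$, remove from $u$ the longest prefix that embeds on the left and the longest suffix that embeds on the right. If they overlap, $v$ is empty.

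**Covariance.** Let $\partial_tG=G|_{x_t=1}-G|_{x_t=0}$. Orthogonality of martingale increments gives
$$
\operatorname{Cov}(G,G')=p(1-p)\sum_t\mathbb E\Big[\mathbb E[\partial_tG\mid x_{<t}]\;\mathbb E[\partial_tG'\mid x_{<t}]\Big].\tag{1}
$$
In particular, monotone functions have nonnegative covariance.

### A.2. Hardness of Naming a Trigger

We reduce from satisfiability. After adding unused variables and repeating clauses, the formula has variables $y_1,\dots,y_m$ and clauses $C_2,\dots,C_{m-1}$, where $m$ is sufficiently large. Constants may depend on $p$.

Let $\ell$ be the least integer with $q:=p^\ell\le1/(4m)$. Then $q=\Theta(1/m)$ and $\ell<m$. Let $L=\lceil2m/(1-p)\rceil$.

**The passage.** Treat literals as tokens, and set
$$
w_1=y_1\bar y_1\cdots y_m\bar y_m,\qquad w_m=\bar y_1y_1\cdots\bar y_my_m.
$$
For $1<i<m$, obtain $w_i$ from $w_1$ by deleting the literals of $C_i$. With new tokens, put $A_i=\alpha_i\alpha_{i-1}\cdots\alpha_2$ and $B_i=\beta_{m-1}\beta_{m-2}\cdots\beta_i$. The words $A_1$ and $B_m$ are empty. Define
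$$
E_i=A_i^{(L)}\,w_i^{(L_i)}\,B_i^{(L)},\qquad
s^0=A_m^{(\ell)}\;E_1\,w_1^{(L)}\,E_2\,w_1^{(L)}\cdots w_1^{(L)}\,E_m\;B_1^{(\ell)},
$$
where $L_1=L_m=m$ and $L_i=L$ otherwise. The first and last parts of $E_i$ are its *header* and *trailer*. Runs of length $\ell$ are *short*.

Let $a$ be the largest $i$ whose short $\alpha_i$-run is erased, with $a=1$ if there is none. Let $b$ be the smallest $j$ whose short $\beta_j$-run is erased, with $b=m$ if there is none. Define the test
$$
\phi=\mathbf 1\{a<b\ \text{ or }\ a=b\in\{1,m\}\}.
$$
It is monotone, and its mean $\mu_0$ is computable in polynomial time. With probability at least $1/2$ no short run is erased, and $\mathbb P(a=m,b=1)=q^2$. Hence $1/2\le\mu_0\le1-q^2$.

**Lemma A.1.**

(a) If the formula is satisfiable, some $u^0\sqsubseteq A_mw_1B_1$ satisfies $g_{u^0}=\phi$ whenever no run of length at least $m$ is erased.

(b) Otherwise, every word $z$ satisfies $\mathbb P(g_z\ne\phi)\ge\delta:=q^2/(8m)$.

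*Proof.* (a) Let $v$ list the true literals of a satisfying assignment in order, and take $u^0=A_mvB_1$. Match $A_m$ greedily from the left. The match ends in the header of $E_a$, or before $E_1$ if $a=1$. Match $B_1$ greedily from the right. That match begins in the trailer of $E_b$, or after $E_m$ if $b=m$.

If $a>b$, there is no embedding. If $a<b$, then $v$ fits in an intervening copy of $w_1^{(L)}$. If $a=b$, an embedding exists exactly when $v\sqsubseteq w_a$. Since $v$ meets every clause, this means $a\in\{1,m\}$.

(b) Suppose $\mathbb P(g_z\ne\phi)<\delta$. Draw $x^*$ from $\pi$ conditioned on no short run being erased. Obtain $x^{i,j}$ from $x^*$ by erasing the short runs of $\alpha_i$ and $\beta_j$, where these exist.

Each $x^{i,j}$ has the law of $\pi$ conditioned on an event of probability at least $q^2/2$. So $g_z$ and $\phi$ disagree on it with probability below $1/(4m)$. By the Chernoff bound, a run of length $L$ keeps fewer than $m$ tokens with probability at most $e^{-m/4}$. We can therefore fix $x^*$ such that:

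- every run of length $L$ keeps at least $m$ tokens;
- $g_z=\phi$ on $x^{m,1}$ and on every $x^{i,i}$.

The word $z$ embeds under $x^{1,1}$ but not under $x^{m,1}$. These masks differ only on the first run of $s^0$, so $z$ begins with $\alpha_m$. Comparing $x^{m,m}$ with $x^{m,1}$ shows in the same way that $z$ ends with $\beta_1$.

Under $x^{1,1}$, the token $\beta_1$ occurs only in the trailer of $E_1$. Hence $z=z_\alpha vz_\beta$, where $z_\alpha$ embeds in the kept part of $A_m^{(\ell)}$, $v\sqsubseteq w_1^{(m)}$, and $z_\beta$ consists of $\beta$-tokens. The symmetric argument under $x^{m,m}$ shows that $v\sqsubseteq w_m^{(m)}$ and that $z_\beta$ embeds in the kept part of $B_1^{(\ell)}$.

Complementary literals occur in opposite orders in $w_1$ and $w_m$, so $v$ contains no complementary pair. Since the formula is unsatisfiable, $v$ misses some clause $C_i$. Thus $v\sqsubseteq w_i^{(m)}$.

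Now consider $x^{i,i}$. The letters of $z_\alpha$ with index above $i$ still embed in their short runs. Its other letters fit in the header of $E_i$, because $\ell<m$. Symmetrically, $z_\beta$ fits in the trailer of $E_i$ followed by the short runs with index below $i$. The word $v$ fits between the header and the trailer. So $g_z(x^{i,i})=1$, whereas $\phi(x^{i,i})=0$. This is a contradiction. ∎

**Lemma A.2.** Suppose the formula is unsatisfiable, and put $K=|s^0|/\delta$. Every nonnegative linear combination $h$ of functions $g_v$ on the passage satisfies
$$
0\le\operatorname{Cov}(h,\phi)\le K\,\mathbb E\big|h-\mathbb E[h\mid\phi]\big|.
$$

*Proof.* The lower bound follows from (1). For the upper bound, define the linear functional
$$
I(h)=p(1-p)\sum_t\mathbb E\big[\partial_th\cdot\mathbf 1\{\partial_t\phi=0\}\big].
$$
Fix $g=g_v$, and write $P_{ij}=\mathbb P(\phi=i,g=j)$.

First take $G=\phi g$ and $G'=\phi(1-g)$. Then $-\operatorname{Cov}(G,G')=P_{11}P_{10}$ and $0\le\partial_tG\le1$. Monotonicity gives
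$$
-\partial_tG'\le\partial_tg\cdot\mathbf 1\{\phi=1\text{ for both values of }x_t\}.
$$
Next take $G=\max(\phi,g)$ and $G'=(1-\phi)g$. Then $\operatorname{Cov}(G,G')=P_{00}P_{01}$, again $0\le\partial_tG\le1$, and
$$
\partial_tG'\le\partial_tg\cdot\mathbf 1\{\phi=0\text{ for both values of }x_t\}.
$$
Applying (1) to both pairs and adding yields $P_{11}P_{10}+P_{00}P_{01}\le I(g)$. Since $\operatorname{Cov}(g,\phi)=P_{11}P_{00}-P_{10}P_{01}$ and $P_{10}+P_{01}\ge\delta$,
$$
\delta\operatorname{Cov}(g,\phi)\le(P_{10}+P_{01})P_{11}P_{00}\le I(g).
$$
By linearity, $\delta\operatorname{Cov}(h,\phi)\le I(h)$.

Finally, put $r=h-\mathbb E[h\mid\phi]$. Then $I(h)=I(r)$, and $p(1-p)\mathbb E|\partial_tr|\le\mathbb E|r|$ for every $t$. Summing over $t$ proves the claim. ∎

For a function $F$ of independent Bernoulli$(\mu_0)$ bits $\omega$, let $T_\varepsilon F(\omega)$ be its expected value after each bit is independently resampled with probability $\varepsilon$. Set
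$$
v_0=\mu_0(1-\mu_0),\qquad\varepsilon=\frac{v_0}{K^2m^3}.
$$
Note that $1/\varepsilon$ is polynomially bounded in $m$.

**Lemma A.3.** Suppose the formula is unsatisfiable. Let a prompt contain $M$ disjoint intervals, each a renamed copy of $s^0$. Denote their masks by $x^{(i)}$, and put $\omega_i=\phi(x^{(i)})$. If $\operatorname{freq}(u)\ge e^{-m}$ and $\nu=\pi(\cdot\mid g_u=1)$, then every $F:\{0,1\}^M\to[0,1]$ satisfies
$$
\mathbb E_\nu F(\omega)\le\mathbb E_\nu T_\varepsilon F(\omega)+1/m.
$$

*Proof.* **Step 1: The information budget.** Define
$$
D_i=\mathbb E_\nu\operatorname{KL}\big(\nu(x^{(i)}\mid\omega)\,\big\|\,\pi(x^{(i)}\mid\omega_i)\big).
$$
Under $\pi$, the passages are independent given $\omega$. The chain rule and superadditivity of divergence from a product law give $\sum_iD_i\le\operatorname{KL}(\nu\|\pi)\le m$.

**Step 2: Biasing one test uses the budget.** Fix a value of $\omega_{-i}$ with positive probability under $\nu$. Let $h$ be the conditional density of $x^{(i)}$ under $\nu$, relative to $\pi$. By the restriction fact, $h$ is a nonnegative combination of functions $g_v$. Moreover,
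$$
\nu(\omega_i=1\mid\omega_{-i})-\mu_0=\operatorname{Cov}(h,\phi).
$$
Lemma A.2 and Pinsker's inequality give
$$
\operatorname{Cov}(h,\phi)^2\le2K^2\,\mathbb E\Big[h\log\frac{h}{\mathbb E[h\mid\phi]}\Big].
$$
The last expectation averages to $D_i$ over $\omega_{-i}\sim\nu$. Bounding KL divergence by $\chi^2$ divergence, we obtain
$$
J_i:=\mathbb E_\nu\operatorname{KL}\big(\nu(\omega_i\mid\omega_{-i})\,\big\|\,\pi(\omega_i)\big)\le\frac{2K^2D_i}{v_0}.
$$

**Step 3: Resampling.** For $R\subseteq[M]$, the chain rule and convexity give
$$
\operatorname{KL}\big(\nu(\omega)\,\big\|\,\nu(\omega_{-R})\otimes\pi(\omega_R)\big)\le\sum_{i\in R}J_i.
$$
Include each index in $R$ independently with probability $\varepsilon$. The right side then has mean at most $2\varepsilon K^2m/v_0=2/m^2$. By the inequalities of Pinsker and Jensen, the mean total variation distance between the two laws is at most $1/m$. ∎

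**Lemma A.4.** In time $\operatorname{poly}(m)$ one can construct a read-once AND/OR formula $F$ on Bernoulli$(\mu_0)$ bits such that
$$
\mathbb EF=e^{-1}+O(m^{-3}),\qquad\big(\mathbb E(T_\varepsilon F)^{m^2}\big)^{1/m^2}\le e^{-1+1/m}.
$$

*Proof.* Let $F_0$ be a single bit, and write $\mu_j=\mathbb EF_j$. Form $F_{j+1}$ from two disjoint copies of $F_j$, using AND if $\mu_j\ge1/2$ and OR otherwise. After $O(\log m)$ steps the mean enters $[1/4,3/4]$, and it stays there.

Put $\rho_j=\operatorname{Var}(T_\varepsilon F_j)/(\mu_j(1-\mu_j))$, so that $\rho_0\le1-\varepsilon$. With $\bar\mu=\max(\mu_j,1-\mu_j)$, independence gives
$$
\rho_{j+1}=\frac{2\bar\mu}{1+\bar\mu}\rho_j+\frac{1-\bar\mu}{1+\bar\mu}\rho_j^2\le\rho_j.
$$
Once $\bar\mu\le3/4$, we have $\rho_{j+1}\le\rho_j(6+\rho_j)/7$. Each step then multiplies $\rho_j/(1-\rho_j)$ by at most $(6+\rho_j)/(7+\rho_j)\le7/8$. So for some $d=O(\log m)$, we have $\mu_d\in[1/4,3/4]$ and $\rho_d\le1/2$. All these numbers are rationals of polynomial bit length.

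Let $k$ be least with $(7/8)^k\le m^{-3}$, and let $G$ be the OR of $k$ disjoint copies of $F_d$. Put $\kappa=(1-\mu_d)^k$, which lies in $[4^{-k},m^{-3}]$. The variable $\chi=1-T_\varepsilon G$ has mean $\kappa$, and
$$
\mathbb E\chi^2=\kappa\big(1-\mu_d(1-\rho_d)\big)^k\le\kappa m^{-3}.
$$
Let $F$ be the AND of $N=\lceil1/\kappa\rceil$ disjoint copies of $G$. It has polynomial size and mean $(1-\kappa)^N=e^{-1}+O(m^{-3})$. Since $1\le N\kappa\le2$, for $\lambda>0$ we have
$$
\mathbb E(T_\varepsilon F)^\lambda\le(\mathbb Ee^{-\lambda\chi})^N
\le\exp\big(-\lambda N\kappa+\tfrac12\lambda^2N\,\mathbb E\chi^2\big)
\le e^{-\lambda+\lambda^2m^{-3}}.
$$
Take $\lambda=m^2$. ∎

**Proof of Theorem 2.3.**

*Construction.* We assign a prompt and a *cover word* to each node of $F$, using binary gates. Each leaf receives a copy of $s^0$ on its own alphabet, with the corresponding copy of $A_mw_1B_1$ as its cover. A node with children $(s',c')$ and $(s'',c'')$ receives the cover $c'c''$ and the prompt
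$$
s's''\quad\text{for AND},\qquad s'\,(c'')^{(m)}(c')^{(m)}\,s''\quad\text{for OR}.
$$
The root prompt has polynomial length. Append distinct new tokens until its length is $n=m^C$, where the constant $C$ is large enough that $\tau\le n^\zeta$. Let $f=F(\omega)$ and $c=1/(2C)$, so that $n^c=\sqrt m$. The function $f$ is monotone, has a polynomial-size circuit, and satisfies $f(s)=1$.

*Satisfiable case.* Give each leaf its copy of $u^0$, and give each internal node the concatenation $u'u''$ of its children's triggers. Every trigger embeds in its cover. Assume that no run of length at least $m$ is erased.

At an AND node, the alphabets are disjoint, so $u'u''$ embeds exactly when both parts embed. At an OR node, if one part embeds in its own child's prompt, the other fits in an inserted cover. If $u'$ fails to embed in $s'$, its last letter must be matched in $(c')^{(m)}$. This forces $u''$ to embed in $s''$.

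By induction and Lemma A.1(a), the root trigger $u$ satisfies $g_u=f$ on this event. Hence $u\sqsubseteq s$ and $\operatorname{err}(u)\le np^m\le e^{-n^c}$.

*Unsatisfiable case.* Suppose $\operatorname{freq}(u)\ge e^{-n^c}\ge e^{-m}$. Then $\nu\le e^m\pi$, so Jensen's inequality and Lemma A.4 give
$$
\mathbb E_\nu T_\varepsilon F\le\big(e^m\,\mathbb E(T_\varepsilon F)^{m^2}\big)^{1/m^2}\le e^{-1+2/m}.
$$
By Lemma A.3, $\mathbb P(f=1\mid g_u=1)\le e^{-1}+O(1/m)$. Therefore $\Psi(u)\le O(1/m)\le n^{-c}$. Equation (1) gives $\Psi(u)\ge0$. ∎

**Proof of Corollary 2.4.** Greedy matching is an automaton with $|u|+1$ states. Dynamic programming therefore computes $\operatorname{freq}(u)$ and samples from $\pi(\cdot\mid g_u=1)$ in polynomial time. Both probabilities in the definition of $\Psi(u)$ are at least $1/e-o(1)$, so sampling estimates $\Psi(u)$ within $n^{-c}/3$. Running the supposed algorithm and checking its output decides satisfiability with bounded error. ∎

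### A.3. Hardness of Detecting a Trigger

In this subsection, bits are uniform in $\{\pm1\}$ and $\hat b(S)=\mathbb E[b\prod_{t\in S}x_t]$.

A *planar program* reads its bits once, in order. Each layer of states is linearly ordered. The first layer has one state, and the last consists of the outputs $-1<+1$. Each state has a successor for each bit value, and the two may coincide. Whenever $q<q'$, both successors of $q$ must be at most both successors of $q'$. The *width* is the size of the largest layer.

**Lemma A.5.** For each $k\ge1$, some planar program of width at most $5$ computes a function $b$ of $4k+2$ bits with $\mathbb Eb=0$ and $|\hat b(\{t\})|\le(3/4)^k$ for all $t$.

*Proof.* Use states in $\{0,\dots,6\}$ and the following steps, where $x$ is the bit being read.

| Step | Transitions |
|---|---|
| $\mathsf A$ | $1\to1+x,\quad 3\to3-x,\quad 5\to5+x$; states $0,6$ stay, if present |
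| $\mathsf R$ | $2\to2+x,\quad 4\to4-x,\quad 0\to1,\quad 6\to5$ |
| $\mathsf B$ | $2\to2+x,\quad 4\to4-x$; states $0,6$ stay |
| $\mathsf J$ | if $x=-1$, then $1\to0$ and $5\to6$; in all other cases the state stays |

Start at $3$, run $(\mathsf{AR})^k\,\mathsf J\,(\mathsf{AB})^k\,\mathsf A$, and output the sign of the final state minus $3$. Every intermediate layer is contained in $\{0,1,3,5,6\}$ or in $\{0,2,4,6\}$. Planarity can be read from the table.

For a given step $t$, let $\mu$ be the law of the state before it. Let $\theta(z)$ be the expected output from state $z$ after it. If $z^\pm$ are the successors of $z$, then
$$
\hat b(\{t\})=\tfrac12\sum_z\mu(z)\big(\theta(z^+)-\theta(z^-)\big).
$$
The Markov chain is symmetric under $z\mapsto6-z$. Thus $\mu$ is symmetric, $\theta$ is antisymmetric, and $\mathbb Eb=0$. By this symmetry, the coefficient vanishes for $\mathsf R$, $\mathsf B$ and $\mathsf J$. For $\mathsf A$, it equals
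$$
\mu(5)\big(\theta(6)-\theta(4)\big)-\mu(3)\theta(4).\tag{2}
$$

*Before $\mathsf J$.* One round $\mathsf{AR}$ sends $(\mu(3),\mu(5))$ to
$$
\big(\tfrac12\mu(3)+\tfrac12\mu(5),\ \ \tfrac14\mu(3)+\tfrac34\mu(5)\big).
$$
So $\mu(3)-\mu(5)=4^{1-j}$ before round $j$. Let $\vartheta_j$ be the expected output from state $5$ after round $j$. In (2) we have $\theta(6)=\vartheta_j$ and $\theta(4)=\vartheta_j/2$, which also gives $\vartheta_{j-1}=\frac34\vartheta_j$. Hence (2) has absolute value at most
$$
\tfrac12(3/4)^{k-j}4^{1-j}\le(3/4)^k.
$$

*After $\mathsf J$.* Number the remaining $\mathsf A$-steps $j=1,\dots,k+1$. Here $\theta(6)=1$, so (2) equals
$$
\mu(5)\big(1-3\theta(4)\big)-\big(\mu(3)-2\mu(5)\big)\theta(4).
$$
Step $\mathsf J$ halves $\mu(5)$, so $\mu(3)-2\mu(5)=4^{-k}$ when $j=1$. One round $\mathsf{AB}$ sends $(\mu(3),\mu(5))$ to $(\mu(3)+\mu(5))\cdot(\frac12,\frac14)$. It follows that $\mu(3)=2\mu(5)$ for $j\ge2$, and that $\mu(5)\le\frac13(3/4)^{j-1}$ for all $j$.

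At the last step, $\theta(4)=1$. Going back one round replaces $\theta(4)$ by $(1+\theta(4))/4$. Hence $3\theta(4)-1=2\cdot4^{j-k-1}$. The coefficient therefore has absolute value at most $\frac23(3/4)^k+4^{-k}\le(3/4)^k$. ∎

**Lemma A.6.** For each $h\ge1$, some planar program of width at most $W=3\cdot5^h$ and length $T=3(12\cdot2^h+2)^h$ computes a balanced function $b_h$ with
$$
\max_S|\hat b_h(S)|\le\lambda:=2^{-2^h}.
$$

*Proof.* Take $b$ from Lemma A.5 with $k=3\cdot2^h$, so that $(3/4)^k\le\lambda$. Let $b_0$ be majority on three bits. Its running sum gives a planar program of width $3$, and its Fourier coefficients have absolute value at most $1/2$. Set $b_{i+1}=b(b_i,\dots,b_i)$, on consecutive disjoint blocks.

To compose the programs, replace the two outgoing edges of each outer state by a copy of the inner program. Identify the outputs of that copy with the corresponding outer successors. If those successors are in decreasing order, reverse all orders within the copy. Stack the copies in the order of the outer states. The result is planar, and its width is at most the product of the two widths.

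Let $\lambda_i=\max_S|\hat b_i(S)|$. Since $b_i$ is balanced, each Fourier coefficient of $b_{i+1}$ is a single product $\hat b(J)\prod_{j\in J}\hat b_i(S_j)$ with every $S_j$ nonempty. So $b_{i+1}$ is balanced, and $\lambda_{i+1}\le\max(\lambda\lambda_i,\lambda_i^2)$. Induction gives $\lambda_i\le2^{-2^i}$ for $i\le h$. ∎

**Lemma A.7.** There is a prompt of length $n=O(T^2W^2)$, with $p=1/2$ and one refill candidate per token, having the following property. The perturbation of $T$ designated positions encodes a uniform $x\in\{\pm1\}^T$. For each $\sigma\in\{\pm1\}^T$ there is a word $u_\sigma$ such that
$$
u_\sigma\sqsubseteq X\iff b_h(\sigma_1x_1,\dots,\sigma_Tx_T)=1,
$$
outside an event of probability at most $n2^{1-T}$. Moreover, $u_\sigma\sqsubseteq s$ whenever $b_h(\sigma)=1$.

*Proof.* For each state $q$ before step $t$, choose a bit $\upsilon(t,q)$ leading to its larger successor. Define
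$$
u_\sigma=\Big(\prod_{t=1}^T\prod_q c_{t,q}\;a_t^{\sigma_t\upsilon(t,q)}\;d_{t,q}\;e_{t,q}\Big)\,c_{T+1,-1},
$$
where products denote concatenation in increasing order, and $a_t^{+},a_t^{-}$ are two tokens. Each $c$-, $d$- and $e$-token occurs once in $u_\sigma$.

State $q$ before step $t$ is represented by the greedy matcher waiting for $c_{t,q}$. Output $-1$ is represented by waiting for the last letter, and output $+1$ by having finished.

We first describe a skeleton text, in which a wildcard $a_t^*$ matches either $a_t^+$ or $a_t^-$. For $t=1,\dots,T$, write:

1. all the tokens $c_{t,q}$;
2. the designated position, holding $a_t^{x_t}$;
3. all the tokens $d_{t,q}$, followed by $a_t^*$;
4. one *routing word* for each $d_{t,q}$ and each $e_{t,q}$, in decreasing order of their positions in $u_\sigma$.

After items 1–3, a matcher that started in state $q$ waits for $e_{t,q}$ if $\sigma_tx_t=\upsilon(t,q)$. Otherwise it waits for $d_{t,q}$.

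The *target* of $e_{t,q}$ is the place in $u_\sigma$ representing the larger successor of $q$. The target of $d_{t,q}$ represents the smaller successor. The routing word of a letter is the factor of $u_\sigma$ from that letter up to, but excluding, its target, with $a$-tokens replaced by wildcards. The skeleton is therefore independent of $\sigma$.

Earlier routing words start beyond the awaited letter, so they do not move the matcher. Its own routing word carries it exactly to its target. By planarity, later routing words have targets no further right, so they do not move it either. Thus step $t$ is simulated correctly.

To obtain $s$, put $a_t^+$ in each designated position and replace every other skeleton symbol by a run of length $T$. A wildcard run alternates $a_t^+$ and $a_t^-$. The refill of $a_t^\pm$ is $a_t^\mp$, and all other refills lie outside $s$.

Call a run *intact* if it still contains its token, or both tokens in the case of a wildcard. Each run fails to be intact with probability at most $2^{1-T}$. No skeleton symbol matches two consecutive letters of $u_\sigma$, so an intact run acts exactly like its symbol. In $s$ itself, all runs are intact and $x=(1,\dots,1)$. ∎

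**Proof of Theorem 2.5.** Take $h$ large and set $\xi=\sqrt\lambda$. Since $n=2^{O(h^2)}$, the number $\xi$ has the stated size. Also $n2^{1-T}\le\lambda$.

Choose $\sigma$ uniformly from the half of the cube on which $b_h(\sigma)=1$, and let $f=g_{u_\sigma}$. By Lemma A.7, $u_\sigma\sqsubseteq s$ and its frequency is within $\lambda$ of $1/2$.

Fix a function $\chi(X)\in[-1,1]$, and let $\bar\chi(x)=\mathbb E[\chi\mid x]$. For $\sigma$ uniform on the whole cube, Parseval's identity gives
$$
\mathbb E_\sigma\big(\mathbb E_X[\chi(X)\,b_h(\sigma x)]\big)^2
=\sum_S\hat{\bar\chi}(S)^2\,\hat b_h(S)^2\le\lambda^2.
$$
Replacing $b_h(\sigma x)$ by $Y$ changes the inner expectation by at most $2\lambda\le\xi/2$. Apply Markov's inequality, losing a factor $2$ for the restriction on $\sigma$:
$$
\mathbb P_\sigma\big(|\mathbb E[\chi Y]|>\xi\big)\le8\xi^2.\tag{3}
$$

Write each query as $\psi_0(X)+Y\psi_1(X)$, where $|\psi_1|\le1$. The oracle answers $\mathbb E\psi_0$ whenever this is valid, and answers truthfully otherwise.

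Fix the algorithm's coins and consider its run on the answers $\mathbb E\psi_0$. This run is independent of $\sigma$. Apply (3) to its functions $\psi_1$ and to its output $\hat Y$, at most $2/\xi$ functions in all. With probability at least $1-16\xi$, this is the actual run and $|\mathbb E[\hat YY]|\le\xi$. Averaging over the coins yields a fixed $\sigma$ with the same guarantee. ∎

### A.4. Correctness of Tracing by Splicing

**Proof of Theorem 3.1.** The graph has at most $(n+1)(2|Z|/\gamma)^\tau$ vertices besides the sink, which gives the running time. Every query splices a pool prompt with a test prompt, so there are polynomially many queries.

The costs involve $O(n^2|Z|^{\tau+1})$ events. By Hoeffding's inequality, with probability at least $0.995$ all their empirical probabilities are within $\gamma$ of the true ones. Assume that this holds.

**Step 1: The cost of a path bounds its error.** Consider a path spelling a word $u$ of length $k$. Let $T_i(X)$ be the position at which greedy matching of $u_1\cdots u_i$ ends, with $T_0=0$ and $T_i=\infty$ on failure. If $z_{i,t}$ are the representatives along the path, define
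$$
H_i=f(z_{i,T_i}\circ_{T_i}X)\quad(0\le i\le k),\qquad H_{k+1}=g_u(X).
$$
Since $H_0=f(X)$,
$$
\operatorname{err}(u)\le\Gamma:=\sum_{i=0}^k\mathbb P(H_i\ne H_{i+1}).
$$
The event $T_i=t$ depends only on $X_{\le t}$, while the corresponding event in the edge cost depends only on $X_{>t}$. If $T_i=\infty$, then $H_i=H_{i+1}=0$. So the $i$-th summand equals the cost of the $i$-th edge, computed with exact weights $\mathbb P(T_i=t)$ and exact probabilities.

The weights evolve by substochastic matrices. Rounding therefore changes them by at most $i\tau\gamma\le n^2\gamma$ in $\ell_1$. It follows that the computed path cost differs from $\Gamma$ by at most $(n+1)(n^2+1)\gamma\le4n^3\gamma$.

**Step 2: A good trigger has a cheap path.** Fix a word $u$ attaining the minimum in the theorem. Put $k=|u|$ and $\eta=\operatorname{err}(u)$. Call $(i,t)$ *heavy* if $i\ge1$ and $\mathbb P(T_i=t)\ge\gamma$. Call $z$ *good* for $(i,t)$ if $T_i(z)=t$ and
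$$
\mathbb P_X\big[f(z\circ_tX)\ne g_u(z\circ_tX)\big]\le2\,\mathbb P(f\ne g_u\mid T_i=t).
$$
By Markov's inequality, a random $z$ is good for a given heavy pair with probability at least $\gamma/2$. There are at most $n^2$ heavy pairs. So with probability at least $0.995$, the pool contains a good prompt for each of them. Use these as representatives, and choose the other representatives arbitrarily.

If $T_i(z)=T_i(X)=t$, then $g_u(z\circ_tX)=g_u(X)$. Hence
$$
\mathbb P(H_i\ne g_u)\le2\eta+\tau\gamma\qquad(1\le i\le k).
$$
The triangle inequality now gives $\Gamma\le(4k+1)\eta+2n^2\gamma$ for this path. Applying Step 1 to this path and to the cheapest path yields
$$
\operatorname{err}(\hat u)\le(4k+1)\eta+10n^3\gamma=(4k+1)\eta+\epsilon.
$$
∎
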